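# A Short Proof of the Learnability Bounds for Linear Properties of Bounded-Gate Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Du, Hsieh and Tao showed that the expectation values of a circuit with $d$ tunable RZ gates and $G-d$ Clifford gates can be learned from few measurements, that the number of examples must grow linearly in $d$, and that no classical learner runs in polynomial time unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$. We give a short, self-contained proof of all three statements. The lower bound follows from one Cauchy–Schwarz inequality and the purity of a single qubit. The upper bound follows from Bernstein's inequality, and the hardness from the minimax theorem. We also give a short proof of the guarantee for their kernel-based learner. The resulting bounds are somewhat stronger than the original ones. In particular, the lower bound holds for any number of shots and for collective measurements.

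## INTRODUCTION

A parametrized quantum circuit is often run at many settings of its angles in order to estimate the same observable each time. A classical model trained on a few of these runs could replace the rest. Du, Hsieh and Tao [1] studied the cost of this replacement for circuits of Clifford and RZ gates. Their main theorem bounds the number of training examples from both sides and shows that the task is computationally hard in general. Their second theorem gives an explicit learner, which is efficient when the mean squared gradient is small.

The proofs in Ref. [1] are long and use substantial outside results. The lower bound passes through Fano's inequality, a chain of mutual-information estimates and a Gaussian approximation of shot noise. The upper bound invokes a packing-net theorem [2]. The hardness invokes a theorem on learning Hamiltonian evolutions [3], which rests on a circuit-to-Hamiltonian construction and a result from classical learning theory. This suggests a question:

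*How much of this machinery does the theorem need?*

We show that all of it can be replaced by elementary arguments. The main observation concerns the lower bound. A hard family can be built whose outputs differ only in one almost maximally mixed qubit. The purity of that qubit does not depend on the circuit or on its input, and purity alone limits how many circuits a measurement can tell apart. The other parts are direct applications of classical ideas, which are credited in Supplementary Material (SM) A.

## RESULTS

**Problem setup.** We use the model of Ref. [1]. An $N$-qubit circuit $U(\boldsymbol x)$ has $G-d$ gates from $\{H,S,\mathrm{CNOT}\}$ and $d$ rotations. The $j$-th rotation is $\mathrm{RZ}(x_j)=e^{-ix_jZ/2}$, where $\boldsymbol x\in[-\pi,\pi]^d$. Fix a known initial state $\rho_0$ and a known observable $O=\sum_l O_l$. Each $O_l$ acts on at most $K$ qubits, with $K\ge1$, and $\sum_l\|O_l\|_\infty\le B$. The concept class $\mathcal F$ consists of the functions

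$$f(\boldsymbol x)=\operatorname{Tr}(\rho(\boldsymbol x)O),\qquad \rho(\boldsymbol x)=U(\boldsymbol x)\rho_0U(\boldsymbol x)^\dagger, \tag{1}$$

as $U$ ranges over all gate layouts.

The learner does not know the layout. It receives $n$ independent inputs $\boldsymbol x^{(i)}\sim\mathbb D$ and measurement results from $T$ copies of each $\rho(\boldsymbol x^{(i)})$. Unless stated otherwise, the label $y^{(i)}$ is the average of $T$ measurements of $O$. The learner *succeeds* if its predictor $h$ satisfies

$$\|h-f\|^2:=\mathbb E_{\boldsymbol x\sim\mathbb D}|h(\boldsymbol x)-f(\boldsymbol x)|^2\le\epsilon. \tag{2}$$

We assume $0<\epsilon\le B^2$, since otherwise $h=0$ succeeds. Throughout, $0<\delta<1$ and logarithms are natural. Running time includes both training and the evaluation of $h$.

**Learnability of bounded-gate quantum circuits.** The following is the main theorem of Ref. [1], in a stronger form. Its three parts are proved in SM B, C and D.

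**Theorem 1.**

*(i) Let $N\ge2$, $G\ge d$, $T\ge1$ and $\epsilon\le B^2/5$, and let $\mathbb D$ be uniform. There are a state $\rho_0$ and a single-qubit observable of norm $B$ for which any learner that succeeds with probability at least $1-\delta$ on every $f\in\mathcal F$ needs*

$$n\ge\frac{B^2\,[\,d\log2+2\log(1-\delta)\,]}{5\epsilon T}. \tag{3}$$

*This holds even if the learner may measure all $nT$ copies jointly.*

*(ii) For every $\rho_0$, $O$, $\mathbb D$ and $T\ge1$, least squares over $\mathcal F$ succeeds with probability at least $1-\delta$ whenever*

$$n\ge\frac{48B^2}{\epsilon}\Big(2G\log(N+1)+\log\frac2\delta\Big). \tag{4}$$

*(iii) Take $\rho_0=|0\rangle\langle0|^{\otimes N}$, $O=Z_1$ and $\epsilon=1/4$. Unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, there are circuits $U_m$ with $N,G\le\mathrm{poly}(m)$, and input distributions $\mathbb D_m$, on which every polynomial-time classical learner fails for infinitely many $m$.*

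The lower bound in Ref. [1] is $(1-\epsilon)(C_1d-\log2)/(\epsilon T)$ for some constant $C_1\in(0,1)$, small $\epsilon$ and restricted $T$. For $\delta\le1/2$, Eq. (3) implies it with $C_1=(\log2)/5$ and no restriction on $T$. This comparison takes $B\ge1$, or measures the error in units of $B^2$ as the proof in Ref. [1] does. Equation (4) implies the upper bound $\widetilde{\mathcal O}((B^2d+B^2NG)/\epsilon)$ of Ref. [1], and replaces its factor $N$ by a logarithm.

**Remark.** We follow the theorem as stated in the main text of Ref. [1] and as proved there. Its supplementary restatement omits the square in Eq. (2) and prints the uniform distribution in the hardness clause. The hardness proof in Ref. [1], like ours, uses a distribution tailored to the hard computation. Neither proof gives hardness for uniform inputs.

**A provably efficient protocol.** Now let $\mathbb D$ be uniform. Let the labels be $y^{(i)}=\operatorname{Tr}(\tilde\rho_T(\boldsymbol x^{(i)})O)$, where $\tilde\rho_T$ is the Pauli classical shadow with $T$ snapshots (SM A). Put $\mathfrak C(\Lambda)=\{\boldsymbol\omega\in\{0,\pm1\}^d:\|\boldsymbol\omega\|_0\le\Lambda\}$. The predictor of Ref. [1] is

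$$h_{\mathsf s}(\boldsymbol x)=\frac1n\sum_{i=1}^n y^{(i)}\kappa_\Lambda(\boldsymbol x,\boldsymbol x^{(i)}),\qquad
\kappa_\Lambda(\boldsymbol x,\boldsymbol x')=\sum_{\boldsymbol\omega\in\mathfrak C(\Lambda)}2^{\|\boldsymbol\omega\|_0}\Phi_{\boldsymbol\omega}(\boldsymbol x)\Phi_{\boldsymbol\omega}(\boldsymbol x'). \tag{5}$$

Here $\Phi_{\boldsymbol\omega}(\boldsymbol x)$ is the product whose $j$-th factor is $1$, $\cos x_j$ or $\sin x_j$ according as $\omega_j=0$, $1$ or $-1$. The next theorem is proved in SM E.

**Theorem 2.** *Suppose $\mathbb E_{\boldsymbol x}|\nabla f(\boldsymbol x)|^2\le C$ with $C>0$, and set $\Lambda=4C/\epsilon$. For every $T\ge1$, the predictor $h_{\mathsf s}$ succeeds with probability at least $1-\delta$ whenever*

$$n\ge|\mathfrak C(\Lambda)|\,\frac{4^{K+1}B^2}{\epsilon}\log\frac2\delta. \tag{6}$$

Since $4^{K+1}\le2\cdot9^K$, this covers the sample size $2|\mathfrak C(\Lambda)|B^29^K\epsilon^{-1}\log(2|\mathfrak C(\Lambda)|/\delta)$ in Theorem 2 of Ref. [1].

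## DISCUSSION

Equations (3) and (4) have the same dependence on $B^2/\epsilon$. For $T=1$, fixed $\delta$, large $d$ and $G=\mathcal O(d)$, they agree up to a factor $\mathcal O(\log N)$. In this regime, collective measurements improve the worst-case sample complexity by at most that factor.

These arguments leave two questions open. They do not determine the sample complexity when $G\gg d$. They also do not decide whether $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$ implies hardness at constant error for uniformly random angles.

## METHODS

**Proof sketch of Theorem 1.** For (i), each rotation is placed either on a weakly polarized qubit or on an idle qubit. This gives $2^d$ well-separated concepts. For any measurement, the squared probabilities of identifying them sum to at most $e^{5\epsilon nT/B^2}$. For (ii), the excess square loss of a wrong concept has variance at most $16B^2$ times its mean, so a union bound over layouts suffices. For (iii), a language that is easy on average under every distribution is computed exactly by a majority of a few small circuits.

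**Proof sketch of Theorem 2.** The kernel in Eq. (5) is a Dirichlet kernel. Hence $h_{\mathsf s}$ is an average of independent random functions whose mean is the Fourier truncation of $f$. Parseval's identity bounds the truncation error, and one concentration inequality bounds the estimation error.

---

# Supplementary Material

## SM A. Preliminaries and literature review

### 1. Standard tools

**Lemma A.1** (Bernstein's inequality). *Let $\xi_1,\dots,\xi_n$ be independent mean-zero random vectors in a finite-dimensional real inner product space, with $\|\xi_i\|\le b$ and $\mathbb E\|\xi_i\|^2\le v$. If $b,v,t>0$ and $bt\le3v/2$, then*

$$\Pr\Big[\Big\|\frac1n\sum_i\xi_i\Big\|\ge t\Big]\le2e^{-nt^2/(3v)}.$$

Theorem 1 uses only the textbook scalar case. The vector case is known [4], and we prove it in SM E.2.

**Minimax theorem.** For a finite real matrix $A$,

$$\max_\mu\min_c\mathbb E_{z\sim\mu}A(c,z)=\min_\nu\max_z\mathbb E_{c\sim\nu}A(c,z),$$

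where $\mu$ and $\nu$ range over probability distributions.

**Complexity classes.** Every language in $\mathsf{BQP}$ is decided with error at most $1/20$ by polynomial-size circuits over $\{H,S,\mathrm{CNOT},\mathrm{RZ}(\pi/4)\}$ [5]. These circuits act on $|z,0\cdots0\rangle$, and the answer is read from the first qubit. The class $\mathsf{P/poly}$ consists of the languages with polynomial-size Boolean circuits.

**Classical shadows** [6]. Measure each qubit of $\rho$ in an independent, uniformly random Pauli basis, and let $|s_k\rangle$ be the eigenstate observed on qubit $k$. The snapshot is $\tilde\rho=\bigotimes_k(3|s_k\rangle\langle s_k|-\mathbb I)$, and $\tilde\rho_T$ is the average of $T$ snapshots.

For a Pauli string $P$ of weight $w$, write $\hat P=\operatorname{Tr}(\tilde\rho P)$. With probability $3^{-w}$ the bases match $P$ on its support, and then $\hat P$ is $3^w$ times the measured value of $P$. Otherwise $\hat P=0$. Thus $\mathbb E\tilde\rho=\rho$ and $\mathbb E|\hat P|=1$.

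### 2. Literature review

**Sample complexity.** The cosine concepts in SM B and the idea of counting layouts in SM C come from Ref. [1]. Our purity estimate is a quantum form of the $\chi^2$ alternative to Fano's inequality [7]. It is closely related to the bound on guessing probability by collision entropy [8]. Applying it to the cosine family removes the mutual-information estimates and the assumption, made in Ref. [1], that the labels are Gaussian with a common variance. SM C is the standard analysis of least squares over a finite class. Ref. [2] treats general classes through packing nets, which are unnecessary here because the class is finite and contains the target.

**Computational hardness.** Molteni, Gyurik and Dunjko [3] based the hardness of distribution-free learning on $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$. Ref. [1] transferred their result by encoding inputs and non-Clifford gates in rotation angles. We keep that encoding and replace the cited theorem by the minimax form of boosting. This classical argument appears in work on majority circuits and boosting [9] and in Nisan's proof of the hard-core lemma [10].

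**Kernel predictors.** Dirichlet kernels on shadow data, with the truncation controlled by a gradient bound, are due to Huang et al. [11]. The variance bound $4^K$ for shadows is from Ref. [6]. Ref. [1] estimates the trigonometric coefficients one at a time, whereas we estimate the whole function at once.

Among later works, Ref. [12] extends the predictor to noisy circuits. Ref. [13] gives a sample bound proportional to $1/\delta$ for a kernel on selected frequencies. Ref. [14] obtains a $\log(1/\delta)$ dependence for Trotter circuits by averaging norm-clipped feature vectors. Refs. [13, 14] also prove sample lower bounds for their own circuit classes.

## SM B. Lower bound on the sample complexity (Proof of Theorem 1(i))

*The circuits.* Put $\alpha=\sqrt{5\epsilon}/B\le1$, and take

$$\rho_0=\frac{\mathbb I+\alpha X}{2}\otimes|0\rangle\langle0|^{\otimes(N-1)},\qquad O=BX_1.$$

For $\boldsymbol a\in\{0,1\}^d$, place the $j$-th rotation on qubit 1 if $a_j=1$, and on qubit 2 otherwise. Let the $G-d$ Clifford gates be $S$ gates on qubit 2. All qubits except the first remain in $|0\rangle$. The first is rotated through the angle $\boldsymbol a\cdot\boldsymbol x$, so it keeps its purity $(1+\alpha^2)/2$, and

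$$f_{\boldsymbol a}(\boldsymbol x)=\sqrt{5\epsilon}\,\cos(\boldsymbol a\cdot\boldsymbol x).$$

These functions are orthogonal, because their frequency sets $\{\pm\boldsymbol a\}$ are disjoint. Each has squared norm at least $5\epsilon/2$. Their pairwise distances are therefore at least $\sqrt{5\epsilon}>2\sqrt\epsilon$, and the $2^d$ events $\|h-f_{\boldsymbol a}\|^2\le\epsilon$ are disjoint.

*The estimate.* Condition on the inputs. The learner, including its ancillas and random choices, then amounts to a measurement on the $nT$ copies of qubit 1. Let $\sigma_{\boldsymbol a}$ be their joint state, which is a product state. Let $M_{\boldsymbol a}\ge0$ be the POVM element of the event $\|h-f_{\boldsymbol a}\|^2\le\epsilon$. Disjointness gives $\sum_{\boldsymbol a}M_{\boldsymbol a}\le\mathbb I$, so $\sum_{\boldsymbol a}\operatorname{Tr}M_{\boldsymbol a}^2\le\sum_{\boldsymbol a}\operatorname{Tr}M_{\boldsymbol a}\le2^{nT}$.

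By Cauchy–Schwarz, the conditional success probabilities $p_{\boldsymbol a}=\operatorname{Tr}(M_{\boldsymbol a}\sigma_{\boldsymbol a})$ satisfy

$$\sum_{\boldsymbol a}p_{\boldsymbol a}^2\le\sum_{\boldsymbol a}\operatorname{Tr}(M_{\boldsymbol a}^2)\operatorname{Tr}(\sigma_{\boldsymbol a}^2)\le2^{nT}\Big(\frac{1+\alpha^2}{2}\Big)^{nT}\le e^{\alpha^2nT}.$$

Now average over the inputs. Since $\mathbb Ep_{\boldsymbol a}^2\ge(\mathbb Ep_{\boldsymbol a})^2\ge(1-\delta)^2$, we obtain $2^d(1-\delta)^2\le e^{\alpha^2nT}$. Taking logarithms gives Eq. (3). ∎

## SM C. Upper bound on the sample complexity (Proof of Theorem 1(ii))

There are $3N+N(N-1)\le(N+1)^2$ choices for the type and wires of each gate, so $|\mathcal F|\le(N+1)^{2G}$. Let $f$ be the target, and let $h\in\mathcal F$ minimize $\sum_i(y^{(i)}-h(\boldsymbol x^{(i)}))^2$. All labels and concepts take values in $[-B,B]$, and $\mathbb E[y\mid\boldsymbol x]=f(\boldsymbol x)$.

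Fix $g\in\mathcal F$ with $t:=\|g-f\|^2>\epsilon$. Its excess loss on one example is

$$W=(y-g(\boldsymbol x))^2-(y-f(\boldsymbol x))^2=(f(\boldsymbol x)-g(\boldsymbol x))\,(2y-f(\boldsymbol x)-g(\boldsymbol x)).$$

The second expression gives $\mathbb EW=t$ and $\mathbb EW^2\le16B^2t$. The first gives $|W|\le4B^2$, and hence $|W-t|\le8B^2$.

If $h=g$, the sample mean of $W$ is at most zero. By Lemma A.1 with $b=8B^2$ and $v=16B^2t$, this has probability at most $2e^{-n\epsilon/(48B^2)}$. Summing over $g$ gives

$$\Pr[\|h-f\|^2>\epsilon]\le2(N+1)^{2G}e^{-n\epsilon/(48B^2)},$$

which is at most $\delta$ under Eq. (4). ∎

## SM D. Computational hardness (Proof of Theorem 1(iii))

Fix a language $L\in\mathsf{BQP}\setminus\mathsf{P/poly}$.

*The distributions.* Let $s_m$ be the least size such that, for every distribution on $\{0,1\}^m$, some Boolean circuit of size at most $s_m$ decides $L$ with error probability at most $1/3$. By the minimax theorem, there is a distribution over circuits of size at most $s_m$ whose error probability is at most $1/3$ on each fixed input.

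Draw $r=27(m+1)$ circuits independently from this distribution. Apply Lemma A.1 to the centered error indicators, with $b=1$, $v=1/4$ and $t=1/6$. On a fixed input, at least half of the circuits err with probability at most $2e^{-r/27}<2^{-m}$. For some draw, the majority vote is therefore correct on all $2^m$ inputs. So $L$ has circuits of size $rs_m+\mathrm{poly}(m)$. Since $L\notin\mathsf{P/poly}$, the sequence $s_m$ exceeds every polynomial infinitely often.

By the minimality of $s_m$, there is a distribution $\mu_m$ under which every circuit of size less than $s_m$ has error probability greater than $1/3$.

*The circuits.* Take a quantum circuit that decides $L$ on $m$-bit inputs with error at most $1/20$. Prepare its input from zeros, using $H\,\mathrm{RZ}(\pi z_j)H|0\rangle=|z_j\rangle$ up to a phase. Regard all rotation angles as variables, and call the resulting layout $U_m$. At the input

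$$\boldsymbol x(z)=(\pi z_1,\dots,\pi z_m,\pi/4,\dots,\pi/4),$$

its concept $f$ is at most $-0.9$ if $z\in L$, and at least $0.9$ otherwise. Let $\mathbb D_m$ be the law of $\boldsymbol x(z)$ for $z\sim\mu_m$.

*The reduction.* Suppose that some run of a polynomial-time classical learner succeeds at length $m$. Hard-wire its predictor $h$ into a Boolean circuit that accepts $z$ exactly when $h(\boldsymbol x(z))<0$. If $h$ is randomized, also fix coins that attain at most its average error. The size of this circuit is bounded by a polynomial $q(m)$ that does not depend on the run.

A wrong answer forces $|h-f|\ge0.9$. By Markov's inequality, the error probability under $\mu_m$ is at most $0.25/0.81<1/3$. Hence $s_m\le q(m)$, which is false for infinitely many $m$. ∎

## SM E. Learnability of the kernel-based model (Proof of Theorem 2)

We need two bounds on the shadow labels, which are proved in SM E.1.

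**Lemma E.1.** *For every state and every $T\ge1$, the label $y=\operatorname{Tr}(\tilde\rho_TO)$ satisfies $|y|\le4^KB$ and $\mathbb Ey^2\le4^KB^2$.*

*Proof of Theorem 2.* Write $D=|\mathfrak C(\Lambda)|$.

*Truncation error.* Each angle contributes one factor $e^{\pm ix_j/2}$ through $U$ and one through $U^\dagger$. Therefore $f(\boldsymbol x)=\sum_{\boldsymbol\omega\in\{0,\pm1\}^d}\hat f_{\boldsymbol\omega}e^{i\boldsymbol\omega\cdot\boldsymbol x}$. Let $f_\Lambda$ be the part of this sum over $\mathfrak C(\Lambda)$. Since $\sum_j\omega_j^2=\|\boldsymbol\omega\|_0$, Parseval's identity gives

$$\|f-f_\Lambda\|^2\le\frac1\Lambda\sum_{\boldsymbol\omega}\|\boldsymbol\omega\|_0|\hat f_{\boldsymbol\omega}|^2=\frac{\mathbb E|\nabla f|^2}{\Lambda}\le\frac\epsilon4. \tag{7}$$

*Estimation error.* In the kernel of Eq. (5), the terms with a given support $J$ sum to $\prod_{j\in J}2\cos(x_j-x_j')$. Hence

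$$\kappa_\Lambda(\boldsymbol x,\boldsymbol x')=\sum_{\boldsymbol\omega\in\mathfrak C(\Lambda)}e^{i\boldsymbol\omega\cdot(\boldsymbol x-\boldsymbol x')}.$$

The predictor $h_{\mathsf s}$ is the average of the independent real functions $\zeta_i=y^{(i)}\kappa_\Lambda(\cdot,\boldsymbol x^{(i)})$. The exponentials are orthonormal and the labels are unbiased, so

$$\mathbb E\zeta_i=f_\Lambda,\qquad\|\zeta_i\|^2=D\,(y^{(i)})^2.$$

The first identity holds for every observable, so it also proves the unbiasedness assertion in the formal version of Theorem 2 of Ref. [1].

Put $\xi_i=\zeta_i-f_\Lambda$ and $v=4^KB^2D$. By Lemma E.1 and $\|f_\Lambda\|\le B$,

$$\mathbb E\|\xi_i\|^2\le v,\qquad\|\xi_i\|\le4^KB\sqrt D+B\le\frac{5v}{4B}.$$

Lemma A.1 therefore applies with $t=\sqrt{3\epsilon/4}\le B$. Under Eq. (6), it gives

$$\Pr\big[\|h_{\mathsf s}-f_\Lambda\|^2\ge3\epsilon/4\big]\le2e^{-n\epsilon/(4v)}\le\delta. \tag{8}$$

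The functions $h_{\mathsf s}-f_\Lambda$ and $f-f_\Lambda$ have disjoint frequency sets, so their squared norms add. Equations (7) and (8) complete the proof. ∎

### 1. Size of the shadow labels (Proof of Lemma E.1)

Consider one snapshot and one term $O_l$, acting on $k\le K$ qubits. Expand $O_l=\sum_Pc_PP$ in Pauli strings on those qubits. Then $\sum_Pc_P^2=2^{-k}\operatorname{Tr}O_l^2\le\|O_l\|_\infty^2$, with the trace taken over the $k$ qubits.

On each qubit, the four Pauli estimates have absolute values $1,3,0,0$ in some order. Thus $\sum_P|\hat P|=4^k$ for every snapshot. The triangle and Cauchy–Schwarz inequalities give

$$\Big|\sum_Pc_P\hat P\Big|\le4^k\|O_l\|_\infty,\qquad\Big(\sum_Pc_P\hat P\Big)^2\le4^k\sum_Pc_P^2|\hat P|.$$

Since $\mathbb E|\hat P|=1$, the second moment is at most $4^k\|O_l\|_\infty^2$. Now sum over $l$ and average over snapshots, using the triangle inequality in $L^\infty$ and in $L^2$. ∎

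### 2. Concentration of vector averages (Proof of Lemma A.1)

We use the hyperbolic-cosine method of Ref. [4]. Let $u=a\hat u$, where $a\ge0$ and $\hat u$ is a unit vector. Let $w$ have norm $r\le1$, and write $\langle\hat u,w\rangle=cr$ with $|c|\le1$. Then

$$\|u+w\|^2=\tfrac{1+c}2(a+r)^2+\tfrac{1-c}2(a-r)^2.$$

The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$, since its power series has positive coefficients. Hence

$$\cosh\|u+w\|\le\cosh a\cosh r+c\sinh a\sinh r\le(e^r-r)\cosh a+\langle\hat u,w\rangle\sinh a.$$

The last step uses $c\sinh a\,(\sinh r-r)\le\cosh a\,(\sinh r-r)$. Also $e^r-r\le1+\frac34r^2$ for $0\le r\le1$.

Set $\lambda=2t/(3v)$, so that $\lambda b\le1$. Apply the inequality with $u=\lambda\sum_{i<k}\xi_i$ and $w=\lambda\xi_k$. Conditionally on $u$, the inner-product term has mean zero. Induction on $k$ gives

$$\mathbb E\cosh\Big\|\lambda\sum_{i=1}^n\xi_i\Big\|\le\big(1+\tfrac34\lambda^2v\big)^n.$$

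By Markov's inequality, the probability in the lemma is at most $2\exp(-\lambda nt+\frac34n\lambda^2v)=2e^{-nt^2/(3v)}$. ∎
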